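# Beyond the Support Floor: A Dimension-Free Law of Demonstration Selection for Gaussian In-Context Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a long i.i.d. context from an omitted task, a Bayes predictor with a frozen finite prior stalls at the error of the KL-closest supported task (Liu et al., 2026). We determine what happens when $s$ demonstrations are instead *selected* from a pool of $k$.

Let demonstrations be centered Gaussian vectors of any dimension, and consider any behavior determined by the Gram matrix of the prompt. This covers Bayes linear regression under every prior, as well as linear-attention networks. Suppose a random prompt shows the behavior with probability $p$. To contain such a prompt with probability one half, a pool needs size $\Omega(s\,p^{-1/s})$, and size $O_\eta(s\log(2s)\,p^{-(1+\eta)/s})$ suffices for every $\eta>0$.

In isotropic linear-Gaussian regression, selection therefore replaces the support floor by the squared distance to the convex hull of the support. Consider unit-norm tasks in $\mathbb R^d$ with prior weights at least $e^{-d}$ and fixed noise. Once $k/\log k\gtrsim d\log(2d)$, every task in the hull is learned to squared error $O(d\log k/k)$.

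These results concern the existence of good prompts. Assuming Learning With Errors, we also give a near-tie Gaussian location family in which the best selection has vanishing error, while every efficient selector stays at the original floor.

## 1 Introduction

In-context learning (ICL) is often modeled as Bayesian inference under a prior fixed by pre-training (Xie et al., 2022). This model raises a basic question about tasks that pre-training left out. Liu et al. (2026) answer it for i.i.d. contexts. If the prior is finite, one supported task is uniquely KL-closest, and an exponential-moment condition holds, then the risk converges exponentially to the error of that task. They conclude that more context cannot supply an omitted task, and they locate the sample size at which ordinary least squares (OLS) falls below this floor.

Prompts, however, are commonly chosen from a larger pool of labeled examples. A limit on what context can do should account for that choice. This leads to the following question and answer.

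> *Which behaviors can be obtained from a frozen predictor by selecting genuine demonstrations, and how large must the pool be?*

> *For Gaussian demonstrations and Gram-based predictors, choosing $s$ out of $k\gg s$ demonstrations is as powerful, to first order in the exponent, as drawing $\binom ks$ independent prompts. This is enough to leave the frozen support.*

**Scope and object.** We study the regression and location benchmarks of Liu et al. A selector may only discard demonstrations. It cannot edit or repeat them, change the prior, or combine several predictions. The condition $k\gg s$ is made precise in (2).

**Contributions.**

1. **A dimension-free selection law (Theorem 1, Corollary 2).** For centered Gaussian demonstrations and any event determined by the Gram matrix, the probability of the event determines the required pool size. The bounds match up to a factor $O_\eta(\log 2s)$ and an arbitrarily small change of exponent. The event needs no convexity or smoothness.

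2. **Omitted tasks become reachable (Theorems 4 and 6).** In isotropic regression, selection attains the convex-hull floor. For finite priors on the unit sphere with weights at least $e^{-d}$, it attains the OLS rate inside the hull up to a logarithm, once the pool has near-linear size. For a fixed finite prior and a generic task in its hull, we find the exact error exponent under (2).

3. **A computational boundary (Theorem 7).** In a product of two-point location models near a tie, the original floor is asymptotically the best that efficient selection can achieve, assuming Learning With Errors. Unrestricted selection has vanishing error in the same family.

**Relation to counting bounds.** One half of the selection law is a union bound. The other half is false for general order-invariant predictors. Consider the event that some demonstration falls in a set of probability $p/s$. It has probability about $p$, yet it requires a pool of size about $s/p$. Our proof shows that a Gram-determined event cannot hide its rarity in a few demonstrations in this way.

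## 2 Related Work

**Frozen priors and example selection.** Raventós et al. (2023) compare Transformers with finite-prior Bayes predictors in linear regression. Liu et al. (2026) quantify the floor of such predictors, and note that posterior mixing can beat it temporarily. Chang and Jia (2023) show empirically that curating examples improves ICL. Li and Long (2026) bound the overfitting caused by adaptive example choice. Our subject is the best prompt that a pool contains.

**Teaching by subsets.** The closest formulation is the super-teaching problem of Ma et al. (2018). For the scalar Gaussian sample mean and fixed $s$, they prove that the best subset has error $k^{-s+o(1)}$. They also treat a threshold classifier, and they leave guarantees for general learners open. Random subset-sum theorems (Lueker, 1998; Becchetti et al., 2022) similarly concern sums that land in a small box. Theorem 1 allows an arbitrary Borel function of a matrix statistic, whose dimension may far exceed the pool size.

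**Probabilistic tools.** We use the spread theorem of Frankston et al. (2021), which builds on Alweiss et al. (2021). Our task is to construct a spread measure on an arbitrary rotation-invariant event. The construction starts from the drift of Föllmer (1985); Lehec (2013) used projections of this drift to bound marginal entropies. Obtaining spreadness from random partitions into bounded blocks has a combinatorial precedent in Kelly et al. (2024). Proposition 3 is an application of Neeman's (2014) extension of Borell's (1985) inequality.

**Hardness.** Vafa and Vaikuntanathan (2025) prove lattice hardness of making every coordinate of a signed Gaussian sum small. Our floor requires ruling out any constant fraction of coordinates, chosen by the selector. We combine Gaussian smoothing, as used by them and by Micciancio and Regev (2007), with the lossy-matrix technique of Goldwasser et al. (2010).

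## 3 Problem Setup

**Pool and prompt.** The pool consists of i.i.d. demonstrations $z_1,\dots,z_k\in\mathbb R^D$. A prompt of length $s$ is a set $S\subseteq[k]$ with $|S|=s$. Its Gram matrix is $G_S=\sum_{t\in S}z_tz_t^\top$.

**Regression model.** Here $z_t=(x_t,y_t)$, with $x_t\sim\mathcal N(0,I_d)$ and $y_t=x_t^\top\theta^*+\xi_t$. The noise $\xi_t\sim\mathcal N(0,\sigma^2)$ is independent of $x_t$, and $\sigma>0$. Thus $z_t$ is a centered Gaussian vector. Write $V=\sum_{t\in S}x_tx_t^\top$ and $b=\sum_{t\in S}x_ty_t$. Under a prior $\pi=\sum_{j=1}^Mw_j\delta_{\theta_j}$ with positive weights, the Bayes prediction at $x$ is $x^\top\hat\theta_S$, where

$$
\hat\theta_S=m_V(b):=\frac{\sum_j\theta_jw_j\exp\{(b^\top\theta_j-\frac12\theta_j^\top V\theta_j)/\sigma^2\}}{\sum_jw_j\exp\{(b^\top\theta_j-\frac12\theta_j^\top V\theta_j)/\sigma^2\}}.
$$

**Gram-based predictors.** This predictor depends on the prompt only through $G_S$. The same holds for any other prior, for ridge regression, and for full-batch gradient descent on the squared loss.

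It also holds for stacked linear-attention layers without positional encodings or causal masks. Such a layer maps each token $z$ to $z+\sum_hP_hGK_hz$, where $G$ is the current Gram matrix. The next Gram matrix is therefore a function of $G$.

**Location model.** Here $z_t=y_t\sim\mathcal N(\theta^*,\sigma^2I_d)$. For fixed $s$, the posterior mean $\hat\theta_S$ is a function of $\sum_{t\in S}y_t$.

**Key quantities.** Let $\mathcal C=\operatorname{conv}\{\theta_1,\dots,\theta_M\}$, and define

$$
\varepsilon^2_{\rm approx}=\min_j\|\theta_j-\theta^*\|^2,\qquad
\varepsilon^2_{\rm hull}=\min_{g\in\mathcal C}\|g-\theta^*\|^2,\qquad
R^{\rm sel}_{k,s}=\min_{|S|=s}\|\hat\theta_S-\theta^*\|^2 .
$$

In regression, $\|\hat\theta_S-\theta^*\|^2$ is the noiseless prediction risk given the prompt. Always $R^{\rm sel}_{k,s}\ge\varepsilon^2_{\rm hull}$.

**Notation.** We write $\Phi,\varphi$ for the standard normal distribution function and density, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

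## 4 Main Results

We state the selection law, apply it to frozen priors, and then give a computational boundary.

### 4.1 The Selection Law

**Theorem 1 (Dimension-free pool size).** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $s,D\ge1$, and let the demonstrations follow any centered Gaussian law on $\mathbb R^D$. Let $\mathcal A$ be a Borel set of matrices with $p=\Pr(G_{[s]}\in\mathcal A)>0$, and let $\delta\in(0,1/2]$. If*

$$
k\ \ge\ C_\eta\,s\log(2s)\log(1/\delta)\;p^{-(1+\eta)/s},\tag{1}
$$

*then with probability at least $1-\delta$ some prompt of length $s$ has $G_S\in\mathcal A$. Conversely, for every $k\ge s$, such a prompt exists with probability at most $(ek/s)^sp$.*

*Proof sketch.* Conditioning on the event costs $\log(1/p)$ nats. A Brownian representation writes this cost as the trace of an $s\times s$ matrix, whose diagonal entries are the costs of the individual demonstrations. Rotating the demonstrations among themselves preserves the Gram matrix and conjugates the cost matrix.

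We construct a random rotation that nearly equalizes the diagonal, while any $j$ of its rows have density at most $C^j$ relative to Haar measure. Under the resulting law on good prompts, any $j$ demonstrations have density at most $(Cp^{-(1+\eta)/s})^j$. The spread theorem then finds a good prompt in the pool. Appendix A gives the full proof. □

For a real Borel loss $\mathcal L$, define the quantile of a random prompt by

$$
Q_s(p)=\inf\{r:\Pr(\mathcal L(G_{[s]})\le r)\ge p\}.
$$

We consider sequences $(k,s)$ with

$$
\frac{\log(k/s)}{\log\log(3s)}\longrightarrow\infty .\tag{2}
$$

This includes $k\to\infty$ with $s\le k^{1-c}$, for any fixed $c>0$.

**Corollary 2 (Quantile law).** *Let the demonstrations be centered Gaussian, assume (2), and set $N=(k/s)^s$. For each fixed $\eta\in(0,1)$, with probability tending to one,*

$$
Q_s(N^{-1-\eta})\ \le\ \min_{|S|=s}\mathcal L(G_S)\ \le\ Q_s(N^{-1+\eta}).\tag{3}
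$$

*The convergence is uniform in the dimension, the covariance and the loss.*

*Proof.* The event $\{\mathcal L\le Q_s(p)\}$ has probability at least $p$. For $p=N^{-1+\eta}$ we have $p^{-(1+\eta)/s}=(k/s)^{1-\eta^2}$. By (2), condition (1) then holds with some $\delta\to0$.

The event $\{\mathcal L<Q_s(p)\}$ has probability at most $p$. For $p=N^{-1-\eta}$, the union bound is $(e(k/s)^{-\eta})^s\to0$. □

Since $\log\binom ks\sim\log N$, the best prompt in the pool satisfies the same bounds as the best of $\binom ks$ independent prompts. Selection is thus reduced to a tail estimate for a single random prompt.

In the location model, the hardest event to reach can be identified exactly.

**Proposition 3 (Half-spaces are hardest).** *In the location model, let $A\subseteq\mathbb R^d$ be Borel, with $p=\Pr(\sum_{t\le s}y_t\in A)\in(0,1)$. Let $T_{k,s}$ be the sum of the $s$ largest of $k$ independent standard normals. Then*

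$$
\Pr\Big(\exists S,\ |S|=s:\ \sum_{t\in S}y_t\in A\Big)\ \ge\ \Pr\big(T_{k,s}\ge\sqrt s\,\Phi^{-1}(1-p)\big),
$$

*with equality for half-spaces. Consequently, (3) holds for every Borel loss of the sum whenever $k/s\to\infty$.*

Appendix B gives the proof.

### 4.2 Reaching Omitted Tasks

The next result is non-asymptotic. It allows $s$ to be nearly linear in $d$, where the Gram matrix has far more entries than the pool has demonstrations.

**Theorem 4 (Every task in the hull is reachable).** *For every $\sigma>0$ there is a constant $C_\sigma$ with the following property. In the regression model, suppose $\|\theta_j\|=1$ for all $j$ and $\|\theta^*\|\le1$. Set $\Lambda=\log(1/\min_jw_j)$. Fix $g\in\mathcal C$ and $\delta\in(0,1/2]$. If*

$$
s\ge C_\sigma d\log(2d),\qquad k\ge C_\sigma s\log(2s)\log(1/\delta),
$$

*then with probability at least $1-\delta$ some prompt of length $s$ satisfies*

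$$
\|\hat\theta_S-g\|^2\le C_\sigma\Big(\frac ds+\frac{\Lambda^2}{s^2}\Big).
$$

*Proof sketch.* For a typical design, convexity gives a value of $b$, of norm at most $s$, at which the posterior mean is close to $g$. A random prompt comes close enough to this value with probability $e^{-O_\sigma(s)}$. Theorem 1 converts that probability into a pool of size $O_\sigma(s\log s)$. See Appendix C. □

No KL gap is required, and the tasks may be affinely dependent. The selector also need not know the true task.

**Corollary 5 (Selection from data alone).** *Under the assumptions of Theorem 4, suppose $\theta^*\in\mathcal C$. There is a selector that uses only $\pi$, $\sigma$ and $2k$ demonstrations and achieves, with probability at least $1-2\delta$,*

$$
\|\hat\theta_S-\theta^*\|^2\le C'_\sigma\Big(\frac ds+\frac{\Lambda^2}{s^2}+\frac d{\delta k}\Big).
$$

*Proof.* Fit OLS on the first $k$ demonstrations, and let $g$ be its projection onto $\mathcal C$. Projection cannot increase the distance to $\theta^*$, so $\mathbb E\|g-\theta^*\|^2\le d\sigma^2/(k-d-1)$. From the other $k$ demonstrations, choose $S$ to minimize $\|\hat\theta_S-g\|$. Apply Theorem 4 conditionally on $g$, and Markov's inequality to $\|g-\theta^*\|^2$. □

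Fix $\delta$, suppose $\Lambda\le d$, and take $s$ of order $k/\log k$. The bound becomes $O(d\log k/k)$. Inside the hull, the frozen predictor therefore matches the OLS rate up to one logarithm.

For a fixed prior, the quantile law gives the exact limit and exponent.

**Theorem 6 (Hull floor and exact exponent).** *In the regression model, fix $d$, $\sigma$, $\theta^*$ and any finite prior. Let $s\ge d+1$ and assume (2).*

*(a) $R^{\rm sel}_{k,s}\to\varepsilon^2_{\rm hull}$ in probability.*

*(b) Suppose $\theta^*\in\mathcal C$, but $\theta^*$ is not in the convex hull of any $d$ or fewer supported tasks. Then, in probability,*

$$
\frac{\log R^{\rm sel}_{k,s}}{s\log(k/s)}\longrightarrow-\frac2d .
$$

When $\mathcal C$ has an interior, the condition in (b) holds at almost every point of $\mathcal C$. The exponent does not involve the KL gaps, the weights or the number of tasks. The proof is in Appendix C.

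### 4.3 Computational Boundary

The preceding selectors search exhaustively. Call a selector *efficient* if it is a randomized circuit family of polynomial size that reads the pool to polynomially many bits. It may depend on $\theta^*$, and it may return a set of any size.

**Assumption (Learning With Errors, LWE).** *Let $k$ and the prime $q$ be polynomially bounded in $n$. Let $A\in\mathbb Z_q^{n\times k}$ and $r\in\mathbb Z_q^n$ be uniform, and let $e$ have independent rounded $\mathcal N(0,n)$ entries. No polynomial-size circuit family distinguishes $(A,r^\top A+e^\top)$ from uniform with non-negligible advantage.*

This is the standard non-uniform form of the assumption of Regev (2009).

**Theorem 7 (The floor returns for efficient selection).** *In the location model, let $d\to\infty$, $\sigma=1/\log d$, $\|\theta^*\|\le\sigma$ and $d^3\le k\le d^{O(1)}$. Let the prior have independent coordinates, each equal to $+1$ with probability $1/d$ and to $-1$ otherwise. Then $\varepsilon^2_{\rm approx}=(1-o(1))d$, and the following hold.*

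*(a) With probability tending to one, $R^{\rm sel}_{k,d}\le1/d$.*

*(b) Under LWE, for every efficient selector and every fixed $\eta>0$, with probability tending to one,*

$$
\|\hat\theta_S-\theta^*\|^2\ge(1-\eta)\,\varepsilon^2_{\rm approx}.
$$

*Proof sketch.* Part (a) follows from Proposition 3. To beat the floor, a selector must keep a constant fraction of the posterior coordinates undecided. This puts many coordinates of a subset sum in a short interval. On a pseudorandom pool built from an LWE matrix $A$, the indicator of such a subset must lie in the kernel of $A$. See Appendix D. □

## 5 Discussion

**What the results settle.** In Gaussian regression with a fixed finite prior, long i.i.d. contexts lead to the nearest supported task when that task is unique. Selected contexts lead to the nearest point of the convex hull. For all Gram-based predictors, the lower tail of the loss on one random prompt governs the gain from selection.

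**Consequences for diagnosis.** Good performance on a tuned prompt does not show that a task belongs to the prior's support, even if every demonstration is genuine. In Theorem 4, the target $g$ need not even be the task that generated the data. In the other direction, Theorem 7 shows under LWE that the failure of every efficient prompt search does not rule out an almost perfect prompt.

## 6 Limitations

Theorem 1 needs Gaussian demonstrations and dependence through the Gram matrix. It does not cover general softmax Transformers. We do not know whether the factor $\log(2s)$ is necessary, and Corollary 2 does not cover $s$ proportional to $k$. Theorem 4 uses equal task norms, and its constant deteriorates as $\sigma\to0$. Theorem 7(b) is conditional and concerns one near-tie location family. It does not establish hardness in the regression setting of Theorem 4.

## A Proof of Theorem 1

For a matrix $O$ and an index set $T$, let $O_T$ denote the rows indexed by $T$. We write $\gamma$ for standard Gaussian measure on the relevant space.

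### A.1 Equalizing a Diagonal

**Lemma 8 (Spread rotations).** *For every $\epsilon\in(0,1]$ there is $K_\epsilon$ with the following property. For every $s$ and every symmetric $s\times s$ matrix $H$, there is a law $\lambda_H$ on $O(s)$, measurable in $H$, such that:*

*(i) almost surely, $\max_t(OHO^\top)_{tt}\le(\operatorname{tr}H+\epsilon\|H\|_F)/s$;*

*(ii) for every $T\subseteq[s]$, the law of $O_T$ is at most $K_\epsilon^{|T|}$ times its law under Haar measure.*

*Proof.* For a symmetric $n\times n$ matrix $J$, set

$$
h(J)=\operatorname{tr}J/n,\qquad \omega(J)=\|J-h(J)I\|_F/n .
$$

**1. Splitting a large block.** Let $n\ge3$ and let $U$ be Haar on $O(n)$. Let $J_1,J_2$ be the diagonal blocks of $UJU^\top$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. We claim that, for a universal $c>0$ and with probability at least $1-4e^{-cn^{1/3}}$,

$$
h(J_i)\le h(J)+3n^{-1/3}\omega(J),\qquad \omega(J_i)\le(1+6n^{-1/3})\,\omega(J)\qquad(i=1,2).\tag{4}
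$$

The case $\omega(J)=0$ is trivial. Otherwise normalize so that $h(J)=0$ and $\|J\|_F=n$. Then $\mathbb E\operatorname{tr}J_i=0$.

A diagonal entry of $UJU^\top$ has second moment $2\|J\|_F^2/(n(n+2))\le2$. By exchangeability, an off-diagonal entry has second moment at most $n/(n-1)$. Hence

$$
\mathbb E\|J_i\|_F^2\le2n_i+n_i(n_i-1)\frac n{n-1}\le(n_i+1)^2 .
$$

Both $\operatorname{tr}J_i$ and $\|J_i\|_F$ are $2n$-Lipschitz functions of $U$ in Frobenius norm. Since $J$ commutes with a reflection, we may take $U$ to be Haar on $SO(n)$ without changing their laws. On $SO(n)$, an $a$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-c'nt^2/a^2}$, for a universal $c'>0$ (Meckes, 2019, Chapter 5).

Take $t=n^{2/3}$. With the stated probability, $\operatorname{tr}J_i\le n^{2/3}$ and $\|J_i\|_F\le n_i+1+n^{2/3}$ for both $i$. Since $n_i\ge n/3$ and $\omega(J_i)\le\|J_i\|_F/n_i$, this gives (4).

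**2. Finishing a small block.** Fix $n_0$ and let $n<n_0$. By the Schur–Horn theorem, some $U_0\in O(n)$ makes the diagonal of $U_0JU_0^\top$ constant. If $\|U-U_0\|_{\rm op}\le\epsilon/(8n_0)$, then

$$
\max_t(UJU^\top)_{tt}\le h(J)+\epsilon\,\omega(J)/4.\tag{5}
$$

So (5) has Haar probability at least some $c(\epsilon,n_0)>0$, uniformly in $J$.

**3. The construction.** Halve $[s]$ recursively until every block has size below $n_0$. This gives a deterministic tree, which we process from the root.

At each node, let $J$ be the corresponding diagonal block of the current matrix. Draw a Haar rotation of that block, conditioned on (4) at an internal node and on (5) at a leaf. Conjugate the current matrix by this rotation. Diagonal blocks disjoint from the node are unchanged. Let $O$ be the product of all the rotations.

Along a branch, sizes shrink by a factor of at most $2/3$ at each step. The sum of $n^{-1/3}$ over its internal nodes is therefore at most $8n_0^{-1/3}$. Choose $n_0$ so that

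$$
48n_0^{-1/3}\le\epsilon/2,\qquad \sum_{n\ge n_0}4e^{-cn^{1/3}}\le1/2 .
$$

By (4), every node then has $\omega\le2\omega(H)$ and $h\le h(H)+\epsilon\omega(H)/2$. Together with (5) and $\omega(H)\le\|H\|_F/s$, this proves (i).

**4. Marginals.** The rows $O_T$ depend only on the rotations at nodes that meet $T$. The conditional law at a node depends only on the rotations at its ancestors. So the joint density of the relevant rotations, relative to independent Haar rotations, is at most the product of the inverse conditioning probabilities.

One branch contributes at most $K_\epsilon=2/c(\epsilon,n_0)$ to this product, and $|T|$ branches cover the relevant nodes. If all rotations are independent and Haar, then $O$ is Haar, because the root rotation is. This proves (ii). □

### A.2 A Spread Law on Any Invariant Event

**Lemma 9.** *Let $A\subseteq\mathbb R^{s\times D}$ be Borel, with $OA=A$ for all $O\in O(s)$ and $\gamma(A)=p>0$. Let $\eta\in(0,1]$ and $\kappa=4eK_{\eta/8}\,p^{-(1+\eta)/s}$. There is a probability law $\nu$ with $\nu(A)=1$ such that*

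$$
\nu(Z_T\in E)\le\kappa^{|T|}\gamma(E)\qquad\text{for all }T\subseteq[s]\text{ and all Borel }E.\tag{6}
$$

*Proof.* **1. The cost matrix.** Let $(W_\tau)_{\tau\le1}$ be standard Brownian motion in $\mathbb R^{s\times D}$ under $\mathbb P$, with natural filtration $(\mathcal F_\tau)$. Set

$$
L=\log(1/p),\qquad f=\frac{\mathbf 1_A+p}{2p},\qquad d\mathbb Q=f(W_1)\,d\mathbb P .
$$

Then $1/2\le f\le e^L$, and $\mathbb Q$ is a probability with $\mathbb Q(W_1\in A)\ge1/2$.

The martingale $Y_\tau=\mathbb E_{\mathbb P}[f(W_1)\mid\mathcal F_\tau]$ is bounded and bounded away from zero. By martingale representation, $dY=Y\langle u,dW\rangle$ for a predictable $s\times D$ process $u$. Moreover, $\int_0^1\|u\|_F^2\,d\tau$ is integrable under both measures. Define the symmetric $s\times s$ matrix

$$
H=\operatorname{sym}\int_0^1u\,dW^\top-\frac12\int_0^1uu^\top d\tau,
$$

where $\operatorname{sym}J=(J+J^\top)/2$. Itô's formula gives $\operatorname{tr}H=\log f(W_1)\le L$.

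**2. Its size.** By Girsanov's theorem, $\tilde W=W-\int u\,d\tau$ is Brownian under $\mathbb Q$, and

$$
H=\operatorname{sym}\int_0^1u\,d\tilde W^\top+\frac12\int_0^1uu^\top d\tau .
$$

Taking the expected trace gives $\mathbb E_{\mathbb Q}\int\|u\|_F^2\,d\tau\le2L$. The Itô isometry then gives $\mathbb E_{\mathbb Q}\|\int u\,d\tilde W^\top\|_F^2\le2sL$. Therefore

$$
\mathbb E_{\mathbb Q}\|H\|_F\le\sqrt{2sL}+L\le2L+s .
$$

By Markov's inequality, the event $\mathcal G=\{W_1\in A,\ \|H\|_F\le8L+4s\}$ has $\mathbb Q(\mathcal G)\ge1/4$.

**3. A bound for each fixed rotation.** Fix $O\in O(s)$, $T\subseteq[s]$ and $a\in\mathbb R$. We claim that

$$
\mathbb Q\big(O_TW_1\in E,\ \operatorname{tr}(O_THO_T^\top)\le a\big)\le e^a\gamma(E).\tag{7}
$$

Put $W'=OW$ and $u'=Ou$, and denote their rows by superscripts. Under $\mathbb P$, the process $W'$ is standard Brownian motion, and

$$
(OHO^\top)_{tt}=\int_0^1\langle u'^{\,t},dW'^{\,t}\rangle-\frac12\int_0^1\|u'^{\,t}\|^2d\tau .
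$$

Hence $f(W_1)=\exp\{\operatorname{tr}(O_THO_T^\top)\}\,\mathcal E_1$, where $\mathcal E$ is the stochastic exponential of $\sum_{t\notin T}\int\langle u'^{\,t},dW'^{\,t}\rangle$. The left side of (7) is thus at most $e^a\,\mathbb E_{\mathbb P}[\mathcal E_1\mathbf 1\{O_TW_1\in E\}]$.

The martingale $X_\tau=\mathbb P(O_TW_1\in E\mid\mathcal F_\tau)$ is a stochastic integral against the rows of $W'$ in $T$. It therefore has zero covariation with $\mathcal E$. So $\mathcal EX$ is a nonnegative local martingale, and $\mathbb E_{\mathbb P}[\mathcal E_1X_1]\le X_0=\gamma(E)$. This proves (7).

**4. The law.** Draw $W$ from $\mathbb Q(\cdot\mid\mathcal G)$. Then draw $O\sim\lambda_H$ from Lemma 8 with $\epsilon=\eta/8$. Let $\nu$ be the law of $OW_1$. Invariance of $A$ gives $\nu(A)=1$.

By Lemma 8(i), every diagonal entry of $OHO^\top$ is at most $\ell=(1+\eta)L/s+1$. For nonempty $T$, it follows that

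$$
\nu(Z_T\in E)\le4\,\mathbb E_{\mathbb Q}\int\mathbf 1\big\{O_TW_1\in E,\ \operatorname{tr}(O_THO_T^\top)\le\ell|T|\big\}\,\lambda_H(dO).
$$

The integrand depends on $O$ only through $O_T$. By Lemma 8(ii), we may replace $\lambda_H$ by Haar measure at the cost of a factor $K_{\eta/8}^{|T|}$. Fubini's theorem and (7) then bound the right side by

$$
4K_{\eta/8}^{|T|}e^{\ell|T|}\gamma(E)\le\kappa^{|T|}\gamma(E).\qquad\square
$$

### A.3 From a Spread Law to a Pool

We use the following form of the theorem of Frankston et al. (2021).

> **Spread theorem.** There is a universal $K_0\ge1$ with the following property. Let $\mu$ be a probability law on $s$-element subsets of a finite set, with $\mu(\{S:S\supseteq T\})\le q^{|T|}$ for every $T$. Keep each element independently with probability $\min\{1,K_0q\log(2s)\}$. With probability at least $1/2$, the kept elements contain a set in the support of $\mu$.

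**Lemma 10.** *Suppose $\nu(A)=1$ and (6) holds with $\kappa\ge1$. With probability at least $3/8$, a pool of $\lceil24K_0\kappa s\log(2s)\rceil$ independent standard Gaussian vectors contains $s$ distinct vectors that form the rows of a matrix in $A$.*

*Proof.* By (6), $\nu$ has a density $\rho\le\kappa^s$ relative to $\gamma$, and we may take $\rho=0$ outside $A$. Draw independent standard Gaussian vectors $z_{t,i}$ for $t\le s$ and $i\le n$. Give the set $\{(t,i_t):t\le s\}$ the weight $n^{-s}\rho(z_{1,i_1},\dots,z_{s,i_s})$.

Fix a partial choice $(i_t)_{t\in T}$. The total weight of its extensions is $n^{-|T|}$ times an average of values of $\rho$. Given the $|T|$ chosen vectors, the mean of this average is the corresponding marginal density of $\nu$. This is almost surely at most $\kappa^{|T|}$, and it equals $1$ when $T$ is empty.

Changing any other vector changes the average by at most $\kappa^s/n$. By the bounded-differences inequality, a deviation above $1/2$ has probability at most $2\exp\{-n/(2s\kappa^{2s})\}$.

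There are $(n+1)^s$ partial choices. So, with probability tending to one as $n\to\infty$, the total weight is at least $1/2$, and the normalized weights satisfy the spread condition with $q=3\kappa/n$.

Keep indices as in the spread theorem, independently of the vectors. With probability at least $1/2-o(1)$, the kept vectors contain a good tuple. Their expected number is $3K_0\kappa s\log(2s)$, and their number exceeds eight times this with probability at most $1/8$. Given their number, they are i.i.d. standard Gaussian. Letting $n\to\infty$ proves the claim. □

*Proof of Theorem 1.* Write $z_t=\Sigma^{1/2}g_t$ with $g_t$ standard Gaussian. The set

$$
A=\{Z\in\mathbb R^{s\times D}:\ \Sigma^{1/2}Z^\top Z\,\Sigma^{1/2}\in\mathcal A\}
$$

is invariant under $O(s)$ and has Gaussian measure $p$. For suitable $C_\eta$, condition (1) lets us split off $\lceil3\log(1/\delta)\rceil$ disjoint pools of the size required by Lemmas 9 and 10. They all fail with probability at most $(5/8)^{3\log(1/\delta)}\le\delta$.

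The converse is the union bound with $\binom ks\le(ek/s)^s$. □

## B Proof of Proposition 3

We use the following inequality of Neeman (2014). Let $X_1,\dots,X_m$ be jointly Gaussian standard vectors in $\mathbb R^d$, with $\operatorname{Cov}(X_i,X_j)=a_{ij}I_d$ and all $a_{ij}\ge0$. Let $K$ be the distribution function of $\zeta\sim\mathcal N(0,(a_{ij}))$. If $\gamma(B)=\Phi(\beta)$, then

$$
\Pr(X_i\in B\text{ for all }i)\le K(\beta,\dots,\beta).\tag{8}
$$

For completeness we include a proof, written in the stochastic form used by Eldan (2015).

*Proof of (8).* We may assume that $(a_{ij})$ is positive definite. Indeed, replace $X_i$ by $\sqrt{1-t}\,X_i+\sqrt t\,X_i'$ with independent standard $X_i'$. Both sides converge as $t\to0$, by $L^2$-continuity of the Ornstein–Uhlenbeck semigroup.

Subscripts on $K$ denote partial derivatives. We have $K_{ij}\ge0$ for $i\ne j$, and

$$
K_i(z)=\varphi(z_i)\Pr(\zeta_j-a_{ij}\zeta_i\le z_j-a_{ij}z_i\text{ for all }j\ne i).
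$$

The second factor is constant in the direction $(a_{ij})_j$. Hence $\sum_ja_{ij}K_{ij}=-z_iK_i$.

Realize $X_i=W_i(1)$ for correlated Brownian motions $W_i$. Let $f=\epsilon+(1-2\epsilon)\mathbf 1_B$ and $z_i(\tau)=\Phi^{-1}(\mathbb E[f(X_i)\mid\mathcal F_\tau])$. For predictable $v_i$, Itô's formula gives

$$
dz_i=\langle v_i,dW_i\rangle+\tfrac12z_i\|v_i\|^2d\tau .
$$

The drift of $K(z(\tau))$ is therefore

$$
\frac12\sum_iz_iK_i\|v_i\|^2+\frac12\sum_{i,j}a_{ij}K_{ij}\langle v_i,v_j\rangle=-\frac14\sum_{i\ne j}a_{ij}K_{ij}\|v_i-v_j\|^2\le0 .
$$

Since $K$ is bounded, $\mathbb EK(z(1))\le K(z(0))$. Letting $\epsilon\to0$ gives (8). □

*Proof of Proposition 3.* The standardized subset sums have correlations $|S\cap S'|/s\ge0$. Apply (8) to the complement of the standardized set $A$. The maximum of the corresponding scalar process is $T_{k,s}/\sqrt s$. This proves the inequality and the equality case.

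Now let $k/s\to\infty$ and $a=\sqrt{2(1-\eta)\log(k/s)}$. Then $k(1-\Phi(a))/s\to\infty$. By Chebyshev's inequality, at least $s$ of the $k$ normals exceed $a$ with probability tending to one. In that case $T_{k,s}\ge sa$.

If $p\ge N^{-1+\eta}$, then $\sqrt s\,\Phi^{-1}(1-p)\le\sqrt{2s\log(1/p)}\le sa$. This gives the upper bound in (3). The lower bound is the same union bound as in Corollary 2. □

## C Proofs of Theorems 4 and 6

We first record two facts about a single random prompt.

**A small-ball bound.** Given the covariates, $b\sim\mathcal N(V\theta^*,\sigma^2V)$. Suppose that $\frac s2I\preceq V\preceq\frac{3s}2I$, $\|b_0-V\theta^*\|\le Rs$ and $0<\rho\le1$. A ball of radius $\rho$ contains a cube of side $2\rho/\sqrt d$. Bounding the density below on this cube gives

$$
\Pr(\|b-b_0\|\le\rho\mid V)\ge\Big(\frac{2\rho}{\sqrt{3\pi\sigma^2sd}}\Big)^de^{-(R+1)^2s/\sigma^2}.\tag{9}
$$

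**A convex potential.** Let $\tilde w_j\propto w_j\exp\{-\theta_j^\top V\theta_j/(2\sigma^2)\}$ be normalized weights, and suppose $\min_j\tilde w_j\ge e^{-\tilde\Lambda}$. For $g\in\mathcal C$, define

$$
F(b)=\sigma^2\log\sum_j\tilde w_je^{b^\top(\theta_j-g)/\sigma^2}.
$$

Then $F(0)=0$ and $\nabla F=m_V-g$. The Hessian of $F$ is the posterior covariance divided by $\sigma^2$, so $m_V$ is Lipschitz with constant $\max_j\|\theta_j\|^2/\sigma^2$. Also,

$$
F(b)\ge\max_jb^\top(\theta_j-g)-\sigma^2\tilde\Lambda\ge-\sigma^2\tilde\Lambda .\tag{10}
$$

For $r>0$, the function $F(b)+r\|b\|$ therefore has a minimizer $b_0$. Comparing with $b=0$, and using the optimality condition, we get

$$
\|b_0\|\le\sigma^2\tilde\Lambda/r,\qquad\|m_V(b_0)-g\|\le r.\tag{11}
$$

### C.1 Proof of Theorem 4

For $s\ge d$ and a universal $C_0$, the event $\|V-sI\|_{\rm op}\le C_0\sqrt{sd}$ has probability at least $1/2$ (Vershynin, 2018, Section 4.7). Our assumption on $s$ ensures $C_0\sqrt{sd}\le s/2$.

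Work on this event. All tasks have unit norm, so $|\theta_j^\top V\theta_j-s|\le C_0\sqrt{sd}$. We may therefore take $\tilde\Lambda=\Lambda+C_0\sqrt{sd}/\sigma^2$.

Apply (11) with $r=\sigma^2\tilde\Lambda/s$. Then $\|b_0\|\le s$, and every $b$ within $\sqrt{d/s}$ of $b_0$ satisfies

$$
\|m_V(b)-g\|\le\frac{\sigma^2\Lambda}s+(C_0+\sigma^{-2})\sqrt{\frac ds}.\tag{12}
$$

Let $p$ be the probability of (12). By (9) with $R=5/2$ and $\rho=\sqrt{d/s}$,

$$
\log(1/p)\le\log2+d\log\big(\sqrt{3\pi}\,\sigma s/2\big)+13s/\sigma^2=O_\sigma(s).
$$

The last step uses $d\log s\le s+d\log d$. Event (12) is determined by the Gram matrix, so Theorem 1 with $\eta=1$ completes the proof. □

### C.2 Proof of Theorem 6

Constants here may depend on $d,\sigma,\pi,\theta^*$, but not on $s$. The event $\frac s2I\preceq V\preceq\frac{3s}2I$ has probability bounded below uniformly in $s\ge d+1$. On it we may take $\tilde\Lambda\le Cs$.

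**(a)** Let $g$ be the projection of $\theta^*$ onto $\mathcal C$, and fix $r>0$. By (9), (11) and the Lipschitz bound,

$$
\Pr(\|\hat\theta_{[s]}-g\|\le2r)\ge e^{-C_rs}.
$$

This eventually exceeds $N^{-1/2}$. By Corollary 2, $R^{\rm sel}_{k,s}\le(\varepsilon_{\rm hull}+2r)^2$ with probability tending to one. Since $r$ is arbitrary, (a) follows.

**(b)** We show that, for all $r$ below a fixed $r_0>0$,

$$
e^{-Cs}r^d\le\Pr(\|\hat\theta_{[s]}-\theta^*\|\le r)\le Cr^d.\tag{13}
$$

*Lower bound.* By Carathéodory's theorem, a non-interior point of $\mathcal C$ lies in the hull of at most $d$ tasks. So $\mathcal C$ contains a ball of some radius $c>0$ around $\theta^*$. With $g=\theta^*$, inequality (10) gives $F(b)\ge c\|b\|-Cs$. Thus $F$ has a minimizer $b_0$ with $\|b_0\|\le C's$ and $m_V(b_0)=\theta^*$. The lower bound now follows from (9) and the Lipschitz bound.

*Upper bound.* Every probability law on the tasks with mean $\theta^*$ has nonsingular covariance. Otherwise it would be supported on a hyperplane, and $\theta^*$ would lie in the hull of at most $d$ tasks. By compactness, the covariance determinant is bounded below over all laws on the tasks whose mean is within some $r_0$ of $\theta^*$.

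For every $V$, the map $m_V$ is injective, because $F$ is strictly convex. By a change of variables, the set $\{b:\|m_V(b)-\theta^*\|\le r\}$ has volume at most $Cr^d$. The conditional density of $b$ is at most $C(\det V)^{-1/2}$.

The expectation $\mathbb E(\det V)^{-1/2}$ is nonincreasing in $s$. It is finite at $s=d+1$, where $\det V$ is a product of independent $\chi^2_2,\dots,\chi^2_{d+1}$ variables. This proves (13).

*Conclusion.* For the squared loss and $p=N^{-1\pm\eta}$, (13) gives $\log Q_s(p)=\frac2d\log p+O(s)$. Since $s=o(\log N)$, Corollary 2 gives (b) on letting $\eta\to0$. □

## D Proof of Theorem 7

The floor is $\sum_i(1-|\theta_i^*|)^2=(1-o(1))d$. Write $g_t=y_t/\sigma$, $g_S=\sum_{t\in S}g_t$ and $a=\frac12\log(d-1)$. The posterior mean has coordinates

$$
\hat\theta_{S,i}=\tanh(g_{S,i}/\sigma-a).
$$

**(a)** Take $s=d$. Consider the cube with center coordinates $\sigma(a+\operatorname{artanh}\theta^*_i)$ and half-side $\sigma/d$. If $g_S$ lies in this cube, the loss is at most $1/d$.

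For a fixed $S$, we have $g_S\sim\mathcal N(d\theta^*/\sigma,dI_d)$. For large $d$, the cube lies within distance $2d$ of this mean. Its probability is therefore at least

$$
(2\sigma/d)^d(2\pi d)^{-d/2}e^{-2d}=\exp\{-(3/2+o(1))\,d\log d\}.
$$

Since $\log N\ge2d\log d$, this eventually exceeds $N^{-4/5}$. Proposition 3 gives (a).

**(b)** Fix $\alpha\in(0,1)$. The condition $|\hat\theta_{S,i}|\le1-\alpha$ confines $g_{S,i}$ to a fixed interval $I$ of length $2\sigma\operatorname{artanh}(1-\alpha)$. We show that

$$
\Pr\big(S\ne\varnothing\text{ and }g_{S,i}\in I\text{ for at least }\alpha d\text{ indices }i\big)\to0.\tag{14}
$$

This suffices. Outside the event in (14), a nonempty prompt has loss at least $(1-\alpha)(1-\alpha-\sigma)^2d$. The empty prompt has loss $(1-o(1))d$, and $\alpha$ is arbitrary.

Suppose instead that the probability in (14) is at least $c>0$ for infinitely many $d$.

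**1. Passing to residues.** Let $\Delta=1/\lceil\sqrt{\log(dk)}\rceil$ and $n=\lceil\sqrt d\rceil$. Choose a prime $q\in[d^2k,2d^2k]$, and define $\mathsf r(v)=\lfloor qv/\Delta\rfloor\bmod q$. By Poisson summation, a unit-variance normal with any mean gives each residue probability

$$
q^{-1}\big(1+O(e^{-2\pi^2/\Delta^2})\big)=q^{-1}\big(1+O((dk)^{-2})\big).
$$

Given $B\in\mathbb Z_q^{d\times k}$, draw $g_{t,i}\sim\mathcal N(\theta^*_i/\sigma,1)$ conditioned on $\mathsf r(g_{t,i})=B_{it}$. Rejection sampling at polynomial precision does this in polynomial size, with total error $o(1)$. If $B$ is uniform, the resulting pool is within total variation $o(1)$ of a genuine pool.

Run the selector on this pool, and let $x\in\{0,1\}^k$ be the indicator of its output. If $g_{S,i}\in I$, then $(Bx)_i$ lies in a fixed cyclic interval $J\subseteq\mathbb Z_q$ with

$$
|J|\le q|I|/\Delta+k+1=o(q).
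$$

So, on uniform $B$ and with probability at least $c-o(1)$, we obtain $x\ne0$ such that at least $\alpha d$ coordinates of $Bx$ lie in $J$. This property can be checked efficiently.

**2. A pseudorandom matrix.** Replace $B$ by $RA+E$. Here $A\in\mathbb Z_q^{n\times k}$ and $R\in\mathbb Z_q^{d\times n}$ are uniform, and $E$ has independent LWE noise entries. By LWE and a hybrid argument over the rows, the success probability remains at least $c-o(1)$.

With probability $1-o(1)$, every entry of $E$ has magnitude at most $n$. On success, at least $\alpha d$ coordinates of $RAx$ then lie in a fixed cyclic interval $J'$ with $|J'|\le|J|+2kn=o(q)$.

For each nonzero $v\in\mathbb Z_q^n$, the vector $Rv$ is uniform. For large $d$, it has at least $\alpha d$ coordinates in $J'$ with probability at most $2^d(|J'|/q)^{\alpha d}\le2^{-d}$. There are only $q^n=2^{o(d)}$ choices of $v$. Hence, with probability at least $c-o(1)$, the procedure finds a nonzero $x\in\{0,1\}^k$ with $Ax=0$.

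**3. Distinguishing.** Given a challenge $(A,u^\top)$, sample $R$ and $E$, and compute $x$ as above without using $u$. Accept if $x\ne0$, $Ax=0$ and $u^\top x\in[-kn,kn]$ modulo $q$.

If $u^\top=r^\top A+e^\top$, then $u^\top x=e^\top x$ whenever $Ax=0$. So we accept with probability at least $c-o(1)$. If $u$ is uniform, we accept with probability at most $(2kn+1)/q=o(1)$. This contradicts LWE and proves (14). □
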